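\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\title{Concerning the Volume under the Graph Normalization Surface:\\
Disjoint Cliques Make the Smallest Tacos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathcal{N}}
\newcommand{\FIL}{\mathcal{F}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ONE}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\STAB}{STAB}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\maketitle

\begin{abstract}
Graph normalization divides the weight of each node of a graph by the total weight
of its closed neighborhood. On a connected graph, its outputs form a hypersurface,
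which for the path on three nodes is known as the Taco. We ask how much volume
lies under this surface.

We prove that for every simple undirected graph with degrees $d_i$, the volume is
at least $\prod_i((d_i+1)!)^{-1/(d_i+1)}$, with equality exactly for disjoint
unions of cliques. This is a volume counterpart of the Caro--Wei theorem, and the
constant is the reciprocal of Br\`egman's bound on the permanent.
More generally, every output $y$ of normalization on positive weights certifies a
volume of at least $\prod_i\Gamma(1+1/y_i)^{-y_i}$. This remains true for symmetric
edge weights in $[0,1]$.

We also express the volume as an integral involving the spanning trees of the graph.
It equals $\pi^2/3-3$ for the original Taco, and it is a rational combination
of multiple zeta values for every unit interval graph.
\end{abstract}

\tableofcontents

\section{Introduction}
Give each node of a graph an independent exponential clock of rate $x_i$, and keep
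the nodes which ring before all their neighbors. The result is an independent set,
which contains the node $i$ with probability
\[
\R_i(x)=\frac{x_i}{x_i+\sum_j A_{ij}x_j},
\]
where $A$ is the adjacency matrix. With equal rates, this proves the theorem of Caro
and Wei \cite{caro,wei}: a graph with degrees $d_i$ has an independent set of size at
least $\sum_i1/(d_i+1)$. Weighted versions are used for the maximum weight independent
set problem \cite{sakai} and for fractional coloring \cite{kelly}.

Guigues \cite{g20} named the map $\R$ graph normalization and proposed to iterate it
as a differentiable heuristic for maximum weight independent sets. His later work
\cite{g26} treats the convergence of the iteration and a regularized variant.
The first paper also looks at the image of $\R$. For the path on three nodes, this
image is a curved surface, whose equation was found by Munger and which he called the
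Taco. We use the same name for every graph, and we call the region under the Taco
its \emph{filling}.

The filling consists of the selection probabilities which a single round of clocks can
exceed at all nodes simultaneously. It is also the region where the spectral radius of
$\diag(y)(A+I)$ is less than $1$, a condition familiar from power control in wireless
networks \cite{zander}. Its volume is the probability that independent uniform demands
on the nodes can all be met. Our question is: how much does a Taco hold, and which
graphs hold the least?

Each point $y$ of the Taco is the top corner of a box in the filling, so the volume is
at least $\prod_i y_i$. We know of no better general bound in the literature. Our main
result replaces each side $y_i$ of this box by a larger number, close to $e\,y_i$ when
$y_i$ is small, and the resulting inequality is sharp.

\begin{theorem}\label{th_main}
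Let $A$ be a symmetric matrix with zero diagonal and entries in $[0,1]$.
For any $x>0$ and $y=\R(x)$, the volume of the filling is at least
\[
\prod_{i=1}^n\Gamma\!\left(1+\frac1{y_i}\right)^{-y_i}.
\]
Equality holds if and only if $A$ is the adjacency matrix of a disjoint union of
complete graphs and $x$ is constant on each of them.
\end{theorem}

For a simple graph and equal weights, the lower bound is
\begin{equation}\label{eq_degree}
\prod_{i=1}^n\big((d_i+1)!\big)^{-1/(d_i+1)}.
\end{equation}

Disjoint cliques are extremal in several other inequalities involving degrees.
The reciprocal of \eqref{eq_degree} is Br\`egman's upper bound on the permanent of
$A+I$ \cite{bregman,schrijver}, which Soules extended to real matrices by means of the
Gamma function \cite{soules}. It is also a lower bound on the number of acyclic
orientations \cite{goddard}. Sah, Sawhney, Stoner and Zhao proved the analogous sharp
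lower bound on the number of independent sets \cite{sssz}. The usual tools for such
results are random orderings and the deletion of a node. They do not apply directly to
the filling, which is non-convex and defined by a global spectral condition: the
natural deletion inequality already fails on three nodes.

We prove that a deletion inequality does hold at a \emph{worst} graph, provided that
the worst case is taken over edge-weighted graphs. The idea of studying first order
conditions at an extremal matrix is borrowed from work on the van der Waerden
conjecture \cite{marcus}, and the induction resembles Schrijver's proof of Br\`egman's
theorem \cite{schrijver}. The ingredient specific to our problem is that cutting a
slice off a filling gives, up to scaling, the filling of another edge-weighted graph.

\subsection{Outline of the paper}
Sections \ref{sec_def} and \ref{sec_basic} define the filling and list its elementary
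properties. Section \ref{sec_Kn} deals with complete graphs. Section \ref{sec_general}
starts from the original Taco, gives an exact formula for the volume, and derives
Theorem \ref{th_main} from three lemmas. Section \ref{sec_discuss} collects consequences
and limits of the result. The longer proofs are in the appendix.

\section{Definitions and notations}\label{sec_def}
Let $\BB_n$ be the set of symmetric $n\times n$ matrices with unit diagonal and entries
in $[0,1]$. We view $B=A+I\in\BB_n$ as an edge-weighted graph, in which two distinct
nodes are neighbors, written $i\sim j$, when $B_{ij}>0$. Simple graphs correspond to
binary matrices. We write $B_{-v}$ for $B$ without its row and column $v$.

Inequalities between vectors are componentwise, $D_y=\diag(y)$, and $\rho$ is the
spectral radius. Normalization is the map $\R_i(x)=x_i/(Bx)_i$.

\begin{definition}
Let $B$ be symmetric and nonnegative with a positive diagonal. Its \textbf{Taco} is
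$\{\R(x):x>0\}$. Its \textbf{filling} is
\[
\FIL(B)=\{y>0 : y<\R(x)\text{ for some }x>0\},
\]
and $\V(B)$ is the Lebesgue measure of $\FIL(B)$.
\end{definition}

It is convenient to work with $r_i=1/y_i$, which is $d_i+1$ for a simple graph with
equal weights. Let $\psi=\Gamma'/\Gamma$ and, for $r\ge0$,
\[
f(r)=\frac{\log\Gamma(1+r)}{r}=\int_0^1\psi(1+ur)\,du .
\]
This function is smooth, strictly increasing, strictly concave and unbounded, with
$f(1)=0$. Theorem \ref{th_main} asserts that $\log\V(B)+\sum_if(r_i)\ge0$.
We also use
\begin{align*}
\omega(r)&=1-rf'(r),\\
\beta(q)&=1/q-f(q)+f(q-1) &&(q\ge1),\\
E(r,a)&=f(r)-f(r-a)-af'(r) &&(0\le a\le r).
\end{align*}
By concavity, $E\ge0$.

\section{Basic properties of the filling}\label{sec_basic}
The first two properties are classical Perron--Frobenius theory.
\begin{enumerate}
\item\label{p_spec}
$\FIL(B)=\{y>0:\rho(D_yB)<1\}$. Indeed, $y<\R(x)$ means $D_yBx<x$, which forces
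$\rho<1$. Conversely, if $\rho<1$, take $x=\sum_{k\ge0}(D_yB)^k\ONE$.
By symmetry, the condition also says that $D_y^{-1}-B$ is positive definite.

\item\label{p_perron}
We have $y=\R(x)$ if and only if $D_yBx=x$. Hence $\rho(D_yB)=1$ on the Taco.
If $B$ is connected, the Perron vector is positive and unique up to scale, so $\R$ is a
bijection from the positive rays onto $\{y>0:\rho(D_yB)=1\}$. In particular, the
injectivity obtained for trees in \cite{g20} holds for all connected graphs.

\item\label{p_prod}
$\V$ is multiplicative over connected components.

\item\label{p_scale}
For a positive diagonal matrix $D$, $\FIL(DBD)=D^{-2}\FIL(B)$, and so
$\V(DBD)=\V(B)/\det D^2$.

\item\label{p_cont}
On $\BB_n$ we have $\max_iy_i\le\rho(D_yB)\le\sum_iy_i$, hence $1/n!\le\V\le1$.
The set $\{y>0:\rho(D_yB)=1\}$ meets each ray once, so it has measure zero.
By dominated convergence, $\V$ is continuous on $\BB_n$.

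\item\label{p_stab}
For a simple graph $G$, the clocks of the introduction show that the filling lies in
$\STAB(G)$, the convex hull of the indicator vectors of the independent sets.
\end{enumerate}

\section{Complete graphs}\label{sec_Kn}
For $K_n$, the matrix $D_yB$ has rank one and spectral radius $\sum_iy_i$. The filling
is a simplex of volume $1/n!$. At its central point $y_i=1/n$, the box has volume
$n^{-n}$, whereas Theorem \ref{th_main} gives exactly $1/n!$. By property \ref{p_prod},
disjoint unions of cliques also give equality.

One might try to reach a general graph by imposing a simplex on each closed
neighborhood, since the polytope $\{y>0:By<\ONE\}$ lies in the filling. This cannot
work. For a regular graph, Finner's inequality \cite{finner} shows that the volume of
this polytope is \emph{at most} \eqref{eq_degree}.

\section{General graphs}\label{sec_general}
\subsection{The path graph of order 3}
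For $P_3$, property \ref{p_spec} describes the filling as the part of the unit cube
where
\[
y_2<\frac{(1-y_1)(1-y_3)}{1-y_1y_3}.
\]
Its closure contains the two maximal independent sets $(1,0,1)$ and $(0,1,0)$, but not
their midpoint. Expanding the denominator gives
\[
\V(P_3)=\sum_{k\ge0}\left(\int_0^1u^k(1-u)\,du\right)^2
=\sum_{k\ge0}\frac1{(k+1)^2(k+2)^2}=\frac{\pi^2}3-3 .
\]

This example shows the difficulty. For the larger set $\STAB(G)$, the bound
\eqref{eq_degree} is easy. The slice $y_v=t$ contains a copy of $\STAB(G-v)$ in which
the coordinates of the neighbors of $v$ are multiplied by $1-t$. Adding $v$ therefore
divides the volume by at most $d_v+1$, and one concludes by averaging logarithms over a
random order of the nodes. For the filling of $P_3$ and its central node, the same step
would give $\V(P_3)\ge1/3$, which is false.

\subsection{An exact formula}
For a connected $B$, let
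\[
T(x)=\sum_{\text{spanning trees }\tau}\ \prod_{\{i,j\}\in\tau}B_{ij}x_ix_j .
\]

\begin{proposition}\label{pr_exact}
If $B\in\BB_n$ is connected and $n\ge2$, then
\begin{equation}\label{eq_tree}
\V(B)=\frac1n\int\frac{(x^tBx)\,T(x)}{\prod_i x_i\,(Bx)_i^2}\,dx_1\cdots dx_{n-1},
\end{equation}
where the integral is over $x>0$ with $\sum_ix_i=1$.

For a unit interval graph, that is, a simple graph whose nodes can be ordered so that
all closed neighborhoods are intervals, $\V$ is a rational linear combination of $1$ and
of multiple zeta values of weight at most $n-1$. For example,
$\V(P_4)=4\zeta(3)-\zeta(2)-3$.
\end{proposition}

A similar change of variables, with a spanning tree Jacobian, is used by Sabot, Tarr\`es
and Zeng \cite{stz}. The statement on zeta values is an application of a theorem of
Brown \cite{brown}. The following table compares these values with our bound.

\begin{center}
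\begin{tabular}{lccc}
\toprule
Graph & Box $\prod_i1/(d_i+1)$ & Bound \eqref{eq_degree} & Volume\\
\midrule
$K_3$ & 0.0370 & 0.1667 & 0.1667\\
$P_3$ & 0.0833 & 0.2752 & 0.2899\\
$P_4$ & 0.0278 & 0.1514 & 0.1633\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The smallest fillings}
\subsubsection{Slicing}
The first lemma is the reason for allowing edge weights, even if one only cares about
simple graphs.

\begin{lemma}\label{le_slice}
Let $B\in\BB_n$ with $n\ge2$, let $b$ be its column $v$, and let $\varepsilon>0$ and
$t=\varepsilon/(1+\varepsilon)$. For $y>0$,
\[
y\in\FIL(B+\varepsilon bb^t)\iff y+te_v\in\FIL(B).
\]
Consequently $\V(B+\varepsilon bb^t)=\V(B)-\varepsilon\V(B_{-v})+o(\varepsilon)$ as
$\varepsilon\downarrow0$. Moreover, the symmetric rescaling of $B+\varepsilon bb^t$ to a
unit diagonal belongs to $\BB_n$.
\end{lemma}

\subsubsection{Conditions at a minimizer}
Define
\begin{gather*}
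\Omega_n=\{(B,r)\in\BB_n\times[1,\infty)^n:\rho(D_r^{-1}B)\le1\},\\
\Xi(B,r)=\log\V(B)+\sum_if(r_i).
\end{gather*}
By property \ref{p_perron}, every $x>0$ gives a point of $\Omega_n$ through
$r_i=(Bx)_i/x_i$. The set $\Omega_n$ is closed. By property \ref{p_cont}, $\Xi$ is
continuous and tends to infinity with $\max_ir_i$, so it attains its minimum.

\begin{lemma}\label{le_min}
Let $(B,r)\in\Omega_n$, with $B$ connected and $n\ge2$.
\begin{enumerate}
\item If $r$ minimizes $\Xi(B,\cdot)$, then $x_i=\sqrt{f'(r_i)}$ satisfies
$(Bx)_i=r_ix_i$ for all $i$.
\item If $(B,r)$ minimizes $\Xi$ on $\Omega_n$, then for every node $v$, with
$b_i=B_{iv}$ and $a_i=b_ix_v/x_i$,
\begin{equation}\label{eq_delete}
\frac{\V(B_{-v})}{\V(B)}\le1+\sum_{i\sim v}\Big(b_i^2\,\omega(r_i)+r_v\,a_if'(r_i)\Big).
\end{equation}
\end{enumerate}
\end{lemma}

For a $d$-regular simple graph with equal weights, the right side of \eqref{eq_delete}
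is $d+1$. This is the deletion inequality that we were missing.

\subsubsection{An inequality for each edge}
\begin{lemma}\label{le_edge}
The function $(r+1)f'(r)$ is increasing on $[0,\infty)$. If $1\le q\le r$ and
$0<a\le\sqrt{(r+1)/(q+1)}$, then
\[
H_r(q,a):=E(r,a)+\frac{\beta(q)}a-\frac{\omega(r)}q\ \ge\ 0,
\]
with equality only when $q=r$ and $a=1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th_main}]
We show by induction on $n$ that $\Xi\ge0$ on $\Omega_n$, and that $\Xi=0$ only if $B$
is a disjoint union of cliques and each $r_i$ is the size of the clique containing $i$.
With Section \ref{sec_Kn}, this proves the theorem. For $n=1$ we have $\Xi=f(r_1)$ and
the claim is clear.

Let $n\ge2$. It is enough to prove both assertions for a minimizer $(B,r)$, since once
the minimum is known to be $0$, every zero is a minimizer. If $B$ is disconnected,
$\Xi$ is a sum over components and the induction hypothesis applies. Assume that $B$ is
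connected. Choose $v$ such that $q=r_v$ is smallest, and use the notation of Lemma
\ref{le_min}. For $i\sim v$, the first part of Lemma \ref{le_edge} gives
\[
a_i^2\le\frac{x_v^2}{x_i^2}=\frac{f'(q)}{f'(r_i)}\le\frac{r_i+1}{q+1},
\]
so $H_{r_i}(q,a_i)\ge0$. The equation $(Bx)_v=qx_v$ reads
\begin{equation}\label{eq_budget}
\sum_{i\sim v}\frac{b_i^2}{a_i}=q-1 .
\end{equation}

Restricting $x$ to the nodes other than $v$ replaces $r_i$ by $r_i-a_i$. By induction,
\begin{equation}\label{eq_ind}
\log\V(B_{-v})\ge-\sum_{i\ne v}f(r_i-a_i).
\end{equation}
From \eqref{eq_delete} and $\log X\le\log q-1+X/q$, we get
\[
\log\frac{\V(B_{-v})}{\V(B)}\le\log q-1+\frac1q
+\sum_{i\sim v}\Big(\frac{b_i^2\,\omega(r_i)}q+a_if'(r_i)\Big).
\]
Subtracting this from \eqref{eq_ind} and adding $\sum_if(r_i)$ yields
\[
\Xi(B,r)\ge f(q)-\log q+1-\frac1q
+\sum_{i\sim v}\Big(E(r_i,a_i)-\frac{b_i^2\,\omega(r_i)}q\Big).
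\]
Since $qf(q)=\log q+(q-1)f(q-1)$, the terms before the sum equal $(q-1)\beta(q)$.
Using \eqref{eq_budget}, $E\ge0$ and $b_i\le1$, we conclude that
\[
\Xi(B,r)\ge\sum_{i\sim v}b_i^2\,H_{r_i}(q,a_i)\ge0 .
\]

Suppose that $\Xi(B,r)=0$. Then each neighbor of $v$ has $r_i=q$ and $a_i=1$, hence
$x_i=x_v$ and $b_i=1$. The argument can be repeated with any such neighbor in place of
$v$. By connectivity, $B$ is a regular simple graph with all $r_i=d_i+1$, and
\eqref{eq_ind} is an equality at every node. By induction, every $B_{-v}$ is a disjoint
union of cliques. An induced $P_3$ would thus have to be the whole graph, which is
excluded by regularity. A connected graph without an induced $P_3$ is complete.
\end{proof}

\section{Additional remarks and discussion}\label{sec_discuss}
\subsection{A Tur\'an theorem for volumes}
The Caro--Wei bound implies Tur\'an's theorem by convexity. The same step works here.

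\begin{corollary}
Let $G_0$ be a disjoint union of cliques whose sizes differ by at most one. Among simple
graphs with the same number of nodes and no more edges, $G_0$ is, up to isomorphism, the
only one minimizing $\V$.
\end{corollary}
\begin{proof}
The degrees of $G_0$ differ by at most one. As $f$ is strictly increasing and strictly
concave, no other degree sequence in this class has as large a value of
$\sum_if(d_i+1)$. Apply Theorem \ref{th_main}, and note that a disjoint union of cliques
is determined by its degrees.
\end{proof}

\subsection{The best weights}
The freedom to choose $x$ matters on irregular graphs. For a star with $d$ leaves,
\eqref{eq_degree} is exponentially small in $d$. Giving weight $1$ to the center and $d$
to each leaf raises the bound of Theorem \ref{th_main} above $1/(e(1+d^2))$.

By Lemma \ref{le_min}, the best weights on a connected graph can be scaled so that
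\[
x=h(\R(x)),\qquad h(y)=\sqrt{f'(1/y)/f'(1)} .
\]
They are thus a fixed point of normalization followed by an activation. Near $0$, this
activation behaves like a square root, whereas the binarizing activations of \cite{g20}
are convex there.

\subsection{Dirichlet integrals}
Replace each node $i$ by a clique of $k_i\ge1$ copies. The spectral radius in property
\ref{p_spec} then depends only on the sums $z_i$ of the coordinates over the copies.
Applying Theorem \ref{th_main} to the new graph shows that, for $B\in\BB_n$ and $y$ on
its Taco,
\[
\int_{\FIL(B)}\prod_i\frac{z_i^{k_i-1}}{(k_i-1)!}\,dz
\ \ge\ \prod_i\Gamma\!\left(1+\frac{k_i}{y_i}\right)^{-y_i}.
\]
For $K_n$ and $y$ proportional to $k$, this is an equality, namely Dirichlet's integral.

\subsection{Limits of the result}
Edge weights above $1$ cannot be allowed. For two nodes joined by an edge of weight $w$,
the volume is the probability that the sum of two independent standard logistic
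variables exceeds $2\log w$. At $w=1$ it equals $1/2$ and has derivative $-1/3$.
The bound $e^{-2f(1+w)}$ for equal node weights has the same value and derivative
$-f'(2)\approx-0.288$. It therefore fails for $w$ slightly larger than $1$.

Symmetry is used in Lemmas \ref{le_slice} and \ref{le_min}. We do not know whether
\eqref{eq_degree} holds for directed graphs, with $d_i$ the out-degrees.

\section{Conclusion}
For undirected graphs with edge weights in $[0,1]$, one step of graph normalization
certifies a lower bound on the volume under its whole image, and disjoint cliques are
the only graphs for which this bound can be exact. We have not proved a comparable upper
bound. It would be interesting to know whether the optimized bound is within a factor
$e^{o(n)}$ of the volume when the minimum degree tends to infinity.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{pr_exact}}
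Write $x=e^u$ with $u_n=0$. By properties \ref{p_spec} and \ref{p_perron},
$(u,s)\mapsto y=e^s\R(x)$ is a bijection from $\mathbb{R}^{n-1}\times(-\infty,0)$ onto
$\FIL(B)$. Let $m_i=x_i(Bx)_i$, and let $L$ be the Laplacian with edge weights
$B_{ij}x_ix_j$. Then $\partial\log y_i/\partial u_j=L_{ij}/m_i$ and
$\partial\log y_i/\partial s=1$. By the matrix-tree theorem, all cofactors of $L$ equal
$T(x)$. Expanding along the column of $s$, the Jacobian determinant of $\log y$ is
$T(x)\sum_im_i/\prod_im_i$. Multiplying by $\prod_iy_i$ and integrating in $s$ gives
\[
\V(B)=\frac1n\int\frac{(x^tBx)\,T(x)}{\prod_i(Bx)_i^2}\,du .
\]
The integrand is invariant under rescaling of $x$, and on the simplex
$du=dx_1\cdots dx_{n-1}/\prod_ix_i$. This proves \eqref{eq_tree}.

Brown's theorem \cite{brown} concerns rational functions of $t_1,\dots,t_l$ with rational
coefficients whose denominator is a product of factors $t_i$, $1-t_i$ and $t_j-t_i$. It
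states that an absolutely convergent integral of such a function over
$0<t_1<\dots<t_l<1$ is a rational combination of $1$ and of multiple zeta values of
weight at most $l$. For a connected unit interval graph, put $t_k=x_1+\dots+x_k$, with
$t_0=0$ and $t_n=1$. Every $x_i$ and every $(Bx)_i$ is a difference of two of the $t_k$,
so the theorem applies to \eqref{eq_tree}. The disconnected case follows because a
product of multiple zeta values is an integer combination of multiple zeta values of the
total weight.

For $P_4$, take $y$ uniform in the cube and set $\xi_i=1/y_i-1$. Both $\xi_i$ and
$1/\xi_i$ have density $(1+t)^{-2}$ on $(0,\infty)$. The matrix $D_\xi-A$ is positive
definite exactly when $\xi_2-1/\xi_1$ and $\xi_3-1/\xi_4$ are positive with product
larger than $1$. These variables are independent, and for $s>0$ each exceeds $s$ with
probability
\[
S(s)=\int_0^\infty\frac{dt}{(1+t)^2(1+s+t)}=\frac1s-\frac{\log(1+s)}{s^2}.
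\]
With $\ell=\log(1+s)$ and $\ell^*=\log(1+1/s)$,
\[
\V(P_4)=-\int_0^\infty S(1/s)S'(s)\,ds
=\int_0^\infty\left[\frac{2\ell\ell^*}s-\frac{\ell^*}{1+s}
+\frac{d}{ds}\Big(\frac{2\ell}s-s\ell^*\Big)\right]ds .
\]
The first two terms are classical integrals, equal to $4\zeta(3)$ and $-\zeta(2)$.
The last one contributes $-3$. \qed

\subsection{Proof of Lemma \ref{le_slice}}
Let $S=t\,be_v^t$ and $M=BD_y$, so that $S+M=BD_{y+te_v}$. Since $b_v=1$, we have
$S^2=tS$. Hence $R=\sum_{k\ge0}S^k=I+\varepsilon be_v^t$ and
$RB=B+\varepsilon bb^t$. Grouping the words in $S$ and $M$ by their number of letters $M$
gives an identity between series of nonnegative matrices:
\[
\sum_{k\ge0}(S+M)^k=\sum_{j\ge0}(RM)^jR .
\]
The left side is finite exactly when $\rho(S+M)<1$. As $R\ge I$, the right side is finite
exactly when $\rho(RM)<1$. By property \ref{p_spec}, this is the claimed equivalence.

It follows that $\V(B)-\V(B+\varepsilon bb^t)$ is the volume of the part of $\FIL(B)$
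where $y_v\le t$. The spectral radius is continuous and monotone in $y$, so the slices
$y_v=s$ of $\FIL(B)$ increase to $\FIL(B_{-v})$ as $s\downarrow0$. This gives the
expansion.

Finally, by the Cauchy--Schwarz inequality,
\[
0\le B_{ij}+\varepsilon b_ib_j\le1+\varepsilon b_ib_j
\le\sqrt{(1+\varepsilon b_i^2)(1+\varepsilon b_j^2)},
\]
so the rescaled matrix belongs to $\BB_n$. \qed

\subsection{Proof of Lemma \ref{le_min}}
1. Let $\rho_0=\rho(D_r^{-1}B)$. Since $\rho_0\ge1/r_i$ for all $i$, the point
$(B,\rho_0r)$ belongs to $\Omega_n$. Minimality forces $\rho_0=1$, so there is $x>0$ with
$r_i=(Bx)_i/x_i$. This vector minimizes $\sum_if((Bx)_i/x_i)$ over all positive vectors.
Differentiating in $\log x_i$ gives
\[
\sum_{j\sim i}B_{ij}x_ix_j\left(\frac{f'(r_j)}{x_j^2}-\frac{f'(r_i)}{x_i^2}\right)=0 .
\]
If $f'(r_i)/x_i^2$ is maximal at a node, it is therefore maximal at all its neighbors.
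By connectivity it is constant, and we rescale $x$ to make it equal to $1$.

2. Let $D=\diag\big((1+\varepsilon b_i^2)^{-1/2}\big)$ and
$B^\varepsilon=D(B+\varepsilon bb^t)D$, which belongs to $\BB_n$. Since $b^tx=r_vx_v$,
the weights $D^{-1}x$ give the point $(B^\varepsilon,r^\varepsilon)\in\Omega_n$ with
\[
r_i^\varepsilon=\frac{r_i+\varepsilon r_va_i}{1+\varepsilon b_i^2}.
\]
By property \ref{p_scale},
$\V(B^\varepsilon)=\V(B+\varepsilon bb^t)\prod_i(1+\varepsilon b_i^2)$. By Lemma
\ref{le_slice}, the right derivative of $\Xi(B^\varepsilon,r^\varepsilon)$ at
$\varepsilon=0$ is
\[
-\frac{\V(B_{-v})}{\V(B)}+\sum_{i=1}^n\Big(b_i^2+f'(r_i)(r_va_i-r_ib_i^2)\Big).
\]
It is nonnegative at a minimizer. The term $i=v$ of the sum equals $1$, and the other
terms are those of \eqref{eq_delete}. \qed

\subsection{Estimates on the Gamma function}
Put $\varphi(r)=(r+1)f'(r)$ and $\delta(q)=\varphi(q)-\varphi(q-1)$.

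\begin{lemma}\label{le_gamma}
For $r\ge0$ and $q\ge1$:
\begin{enumerate}
\item[(a)] $\varphi(r)\le1-\dfrac1{2(r+3)}$;
\item[(b)] $-f''(r)\ge\dfrac3{4(r+1)^2}$;
\item[(c)] $\varphi'(r)>0$ and $\delta(q)>\dfrac1{4(q+3)^2}$;
\item[(d)] $(r+1)^{2/3}\omega(r)$ is positive and decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
From $(rf)'=\psi(1+r)$ we obtain
\begin{equation}\label{eq_ode}
(r^2f')'=r\psi'(1+r),\qquad(r^3f'')'=r^2\psi''(1+r).
\end{equation}
We use the recurrences $\psi'(z)=z^{-2}+\psi'(z+1)$ and
$\psi''(z)=-2z^{-3}+\psi''(z+1)$, and the standard truncations of Stirling's series,
valid for $z>0$ (see \cite{alzer}):
\begin{gather*}
\psi'(z)>\frac1z+\frac1{2z^2},\qquad
\psi'(z)>\frac1z+\frac1{2z^2}+\frac1{6z^3}-\frac1{30z^5},\\
\frac1{z^2}+\frac1{z^3}<-\psi''(z)<\frac1{z^2}+\frac1{z^3}+\frac1{2z^4}.
\end{gather*}
By convexity, we also have $\psi'(z+1)=\sum_{k\ge1}(z+k)^{-2}<2/(2z+1)$.
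From now on, $z=r+1\ge1$ and $s=r+2\ge2$. It suffices to treat $r>0$, the case $r=0$
following from the bounds below by continuity.

(a) The claim is $f'\le g$, where $g=\frac3{4(r+1)}+\frac1{4(r+3)}$. By \eqref{eq_ode},
\[
\frac{(r^2(g-f'))'}r\ge\frac{3(z+1)}{4z^2}+\frac{z+5}{4(z+2)^2}-\frac1{z^2}-\frac2{2z+1}
=\frac{z^3-1}{z^2(z+2)^2(2z+1)}\ge0 .
\]
Integrate from $r=0$.

(b) We have $(r^3/z^2)'=r^2(z+2)/z^3$. By \eqref{eq_ode}, it is enough to note that
\[
-\psi''(z)-\frac{3(z+2)}{4z^3}>\frac2{z^3}+\frac{z+2}{(z+1)^3}-\frac{3(z+2)}{4z^3}
=\frac{z^4+z(z^2-3z+3)+2}{4z^3(z+1)^3}>0 .
\]

(c) By \eqref{eq_ode},
\begin{equation}\label{eq_phi}
r\varphi'(r)=(r+1)\psi'(z)-(r+2)f'(r).
\end{equation}
Multiplying by $r^2/s$ and differentiating gives
\[
\Big(\frac{r^3\varphi'(r)}s\Big)'=\frac{r^2}{s^2}K,\qquad
K=(s+1)\psi'(z)+s(s-1)\psi''(z).
\]
The recurrences and the Stirling bounds at $s$ give
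\[
K>-\frac1{s-1}+\frac3{2s}+\frac7{6s^2}+\frac2{3s^3}-\frac{s+1}{30s^5}.
\]
For $s\ge2$ we have $\frac{s+1}{30s^2}<\frac1{24}$ and $\frac1{s-1}\le\frac2s$. Hence
\[
s^2K>\frac s2+\frac16-\frac1{s-1}+\frac5{8s}
\ge\frac s2+\frac16-\frac{11}{8s}>\frac{19}8-\frac4s ,
\]
where the last step is $\frac s2+\frac{21}{8s}\ge\frac{\sqrt{21}}2>\frac{53}{24}$.
Thus
\[
\Big(\frac{r^3\varphi'(r)}s\Big)'\ge\frac{r^2(19r+6)}{8s^5}
=\Big(\frac{r^3(5r+2)}{16s^4}\Big)',
\qquad\text{so}\qquad
\varphi'(r)\ge\frac{5r+2}{16(r+2)^3}.
\]
Integrating over $[q-1,q]$,
\[
\delta(q)\ge\frac{5q^2+7q-2}{16(q+1)^2(q+2)^2}>\frac1{4(q+3)^2}.
\]
After clearing denominators, the last inequality is $q^4+13q^3+33q^2+3q>34$, which holds
for $q\ge1$.

(d) Positivity follows from (a). Since $-\omega'=\psi'(z)-f'$, we need
\[
3(r+1)\psi'(z)-(r+3)f'(r)>2 .
\]
By (c) and \eqref{eq_phi}, $f'(r)\le\frac{r+1}{r+2}\psi'(z)$. The left side is therefore
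at least
\[
\frac{2r+3}{r+2}\,(r+1)\psi'(z)>\frac{(2r+3)^2}{2(r+1)(r+2)}>2 . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{le_edge}}
The first assertion is Lemma \ref{le_gamma}(c). Fix $r\ge1$ and write $H=H_r$. It is well
defined, as $a\le\sqrt{(r+1)/2}\le r$, and the definitions give $H(r,1)=0$. We join every
other admissible pair $(q,a)$ to $(r,1)$ by a path on which $H$ strictly decreases.

We need three identities:
\begin{gather}
f'(q-1)-f'(q)=\frac{f'(q)-\delta(q)}q,\qquad
-\beta'(q)=\frac{\omega(q)}{q^2}+\frac{\delta(q)}q,\label{eq_id1}\\
\beta(q)=\delta(q)+f'(q-1)-f'(q).\label{eq_id2}
\end{gather}
The first is the definition of $\delta$, and the second follows from it. For the third,
evaluate $f(r)+rf'(r)=\psi(1+r)$ at $q$ and at $q-1$, subtract, and use
$\psi(q+1)-\psi(q)=1/q$. The partial derivatives of $H$ are then given by
\begin{align}
-a\,\partial_qH&=\frac{\omega(q)-a\,\omega(r)}{q^2}+\frac{\delta(q)}q,\label{eq_dq}\\
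\partial_aH&=f'(r-a)-f'(r)-\frac{\beta(q)}{a^2}.\label{eq_da}
\end{align}

\emph{Step 1: increasing $q$.} Let $\lambda(q)=\sqrt{(r+1)/(q+1)}\ge1$. By Lemma
\ref{le_gamma}(d), every admissible pair satisfies
\begin{equation}\label{eq_omega}
a\,\omega(r)\le\lambda\cdot\lambda^{-4/3}\omega(q)=\lambda^{-1/3}\omega(q)\le\omega(q).
\end{equation}
Since $\delta>0$, \eqref{eq_dq} shows that $\partial_qH<0$. Keeping $a$ fixed, we
increase $q$ until $q=r$ if $a\le1$, or until $\lambda(q)=a$ if $a>1$.

\emph{Step 2: the segment $q=r$, $a\le1$.} Here \eqref{eq_id2} shows that $\beta(r)>0$,
and with \eqref{eq_da} it gives
\[
\partial_aH\le f'(r-1)-f'(r)-\beta(r)=-\delta(r)<0 .
\]
So $H$ strictly decreases as $a$ increases to $1$.

\emph{Step 3: the curve $a=\lambda(q)$.} On this curve $da/dq=-a/(2(q+1))$. By
\eqref{eq_id1} and \eqref{eq_id2}, $q\beta(q)=(q-1)\delta(q)+f'(q)$. Combining this with
\eqref{eq_dq} and \eqref{eq_da}, we find
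\[
-2aq(q+1)^2\,\frac{d}{dq}H(q,\lambda(q))=S_1+S_2+S_3,
\]
where
\begin{align*}
S_1&=(q+1)(q+3)\delta(q)-\varphi(q),\\
S_2&=\frac{2(q+1)^2}q\big(\omega(q)-a\,\omega(r)\big),\\
S_3&=q(q+1)a^2\big(f'(r-a)-f'(r)\big).
\end{align*}
Put $\theta=\frac{q+1}q\big(1-\frac1a\big)$. By Lemma \ref{le_gamma}(a) and (c),
\[
S_1>\frac{q+1}{4(q+3)}-1+\frac1{2(q+3)}=-\frac34 .
\]
By Lemma \ref{le_gamma}(a) and $q\ge1$, we have
$(q+1)\omega(q)=1+q(1-\varphi(q))\ge9/8$. With \eqref{eq_omega} and
$3(1-a^{-1/3})\ge1-1/a$, this gives
\[
S_2\ge\frac94\,\frac{q+1}q\,\big(1-a^{-1/3}\big)\ge\frac34\,\theta .
\]
Finally, by Lemma \ref{le_gamma}(b) and $r+1=a^2(q+1)$,
\[
S_3\ge\frac34\,\frac{q(q+1)a^3}{(r+1)(r+1-a)}
=\frac34\left(1-\frac{(a-1)(q+1)}{a(q+1)-1}\right)\ge\frac34\,(1-\theta),
\]
because $a(q+1)-1\ge aq$. Hence $S_1+S_2+S_3>0$, and $H$ strictly decreases along the
curve until it reaches $(r,1)$. \qed

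\end{document}
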